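\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of consistency in the sparse $p_0$ model with covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p_0$ model with covariates describes a directed network on $n$ nodes through a node parameter $\eta$ of growing dimension and a regression coefficient $\gamma$ of fixed dimension. Using two nested Newton iterations, \citet{Wang2021} showed that the unrestricted maximum likelihood estimator exists with high probability and found its $\ell_\infty$ convergence rates. We give a direct proof. The likelihood equations are written as a fixed-point equation involving one weighted least squares map, which we bound by a maximum principle and the Cauchy--Schwarz inequality. The proof quotes only Hoeffding's inequality and Brouwer's theorem. It weakens the original condition $\kappa_n^2b_n^{18}=o(n/\log n)$ to $\kappa_nb_n^{6}=o(n/\log n)$ and improves both error bounds. Asymptotic normality of the node parameters follows from the same estimates.

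\vskip5pt\noindent
\textbf{Key words}: Consistency; Directed network; Fixed point; Maximum likelihood estimator; Maximum principle.
\end{abstract}

\section{Introduction}

Nodes in a directed network differ in how many links they send and receive, and the chance of a link also depends on attributes of the pair. The covariate-$p_0$-model of \citet{YJFL2019} and \citet{Wang2021} accounts for both effects. The edge indicators $a_{ij}$, $1\le i\ne j\le n$, are independent, with
\begin{equation}\label{eq:model}
P(a_{ij}=1)=\mu(\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma),\qquad \mu(x)=\frac{e^x}{1+e^x}.
\end{equation}
Here $\nu$ sets the overall density, $\alpha_i$ and $\beta_j$ are sender and receiver effects, collected in a vector $\eta$, and $Z_{ij}\in\R^p$ is an observed covariate.

The main theorem of \citet[Theorem 1]{Wang2021} says that the unrestricted maximum likelihood estimator (MLE) exists with probability $1-O(1/n)$. Its $\ell_\infty$-error is of order $(\log n/n)^{1/2}$ for $\eta$ and $\log n/n$ for $\gamma$, apart from factors that measure the conditioning of the model. The proof there has two stages. One Newton iteration constructs an estimator $\widehat\eta_\gamma$ for each fixed $\gamma$, and a second solves the profile score equation. This requires a Lipschitz bound for the Jacobian of the profile score and a separate estimate of the effect of substituting $\widehat\eta_{\gamma^*}$ for the true node parameter.

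We estimate $\eta$ and $\gamma$ together. The likelihood equations say exactly that the estimation error is the weighted least squares coefficient of the noise minus a quadratic remainder. The weights are the true edge variances, so the least squares map is deterministic. Two elementary bounds on this map show that the equation has a small solution, and both rates can be read off from it. There is no profiling, no Newton--Kantorovich theorem, and no approximation to an inverse matrix. None of the lemmas of \citet{Wang2021} is used.

\subsection{Related work}

Without covariates, \eqref{eq:model} is a special case of the model of \citet{HL1981}. \citet{CDS2011} proved uniform consistency for its undirected analogue. \citet{YLZ2016} treated the directed case using an entrywise approximation to the inverse Fisher information. With covariates, \citet{Graham2017} and \citet{YJFL2019} studied estimators restricted to a bounded set. The two-stage Newton method, which \citet{Wang2021} adapted from work of T.~Yan on undirected graphs, is also used by \citet{WZY2022} for undirected networks and by \citet{WWY2026} for bipartite networks. The logistic case of the last paper has the same exponents as Wang's theorem. \citet{YLZ2026} analyze a penalized estimator in a model with reciprocity, with the regression coefficient confined to a compact set. \citet{DHJX2024} prove uniform consistency in a ranking model with covariates.

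Our ingredients all have precedents. The use of fixed-point theorems to solve likelihood equations is classical; see \citet{AS1958}, \citet{Haberman1977} and, more recently, \citet{Kuchibhotla2018}. We follow the form used by \citet{RWRY2011} for covariance estimation, in which the Hessian is frozen at the truth and Brouwer's theorem is applied on an $\ell_\infty$-ball. \citet{LX2026} apply Brouwer's theorem to a Bradley--Terry--Luce model. Weighted projections on two-way effects appear in \citet{FW2016}, and \citet{VW2026} combine a least squares correction with Hoeffding's inequality to prove existence of the MLE in the hypergraph $\beta$-model. Our maximum principle is a version of the Doeblin--Dobrushin overlap argument for Markov chains \citep{Seneta1981}. Related $\ell_\infty$ estimates for undirected graphs are used by \citet{CDS2011} and \citet{HW2013}. The use of $|\mu''|\le\mu'$ to control the remainder follows \citet{Bach2010}. Our contribution is to combine these tools so that one fixed-point argument gives existence and both rates.

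Section~\ref{sec:mle} sets up the likelihood, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. The proofs are in the appendix.

\section{Maximum Likelihood Estimation}\label{sec:mle}

Throughout, $n\ge3$ and the covariates are treated as fixed. As in Wang's theorem, we identify the model by $\nu=0$ and $\beta_n=0$. Passing to the normalization $\alpha_n=\beta_n=0$ turns $\alpha_n$ into $\nu$ and $\alpha_i$ into $\alpha_i-\alpha_n$, which at most doubles the error of the node parameters. Write
\[
\eta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1}),\qquad \theta=(\eta,\gamma)\in\R^{2n-1+p},
\]
and let $\theta^*=(\eta^*,\gamma^*)$ be the true value.

An \emph{array} is a vector $y=(y_{ij})_{i\ne j}\in\R^{n(n-1)}$, and $\mu$ acts on arrays entry by entry. Define the design matrix $X$ by
\[
(X\theta)_{ij}=\alpha_i+\beta_j+Z_{ij}^\top\gamma .
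\]
With $a=(a_{ij})$, the log-likelihood and its gradient are
\[
\ell(\theta)=\sum_{i\ne j}\Big\{a_{ij}(X\theta)_{ij}-\log\big(1+e^{(X\theta)_{ij}}\big)\Big\},
\qquad
\nabla\ell(\theta)=X^\top\{a-\mu(X\theta)\}.
\]
The MLE $\widehat\theta=(\widehat\eta,\widehat\gamma)$ is a maximizer of $\ell$ over all of $\R^{2n-1+p}$.

\section{Theoretical Properties}\label{sec:theory}

We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or array, and for the induced norm of a matrix. Let $\pi^*=X\theta^*$, let $u_{ij}=\mu'(\pi^*_{ij})\le1/4$ be the variance of $a_{ij}$, and let $U$ be the diagonal matrix with entries $u_{ij}$. The Fisher information for $\theta$ and the profile information for $\gamma$ are
\[
J=X^\top UX=\begin{pmatrix}V&V_{\eta\gamma}\\ V_{\eta\gamma}^\top&V_{\gamma\gamma}\end{pmatrix},
\qquad
H=V_{\gamma\gamma}-V_{\eta\gamma}^\top V^{-1}V_{\eta\gamma}.
\]
The block $V$ is positive definite, since for $n\ge3$ the equations $\alpha_i+\beta_j=0$ $(i\ne j)$ and $\beta_n=0$ force $\eta=0$.

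\begin{assumption}\label{ass}
The dimension $p$ is fixed, $z=\max_{i\ne j}\|Z_{ij}\|_1$ is bounded in $n$, and $H$ is positive definite. The numbers $b_n\ge4$ and $\kappa_n$ satisfy
\[
\min_{i\ne j}u_{ij}\ge\frac1{b_n},\qquad \|H^{-1}\|_\infty\le\frac{\kappa_n}{n^2}.
\]
\end{assumption}

Assumption~\ref{ass} is in force from now on. These are the standing assumptions of \citet{Wang2021}, except that the two inequalities are imposed there on a neighborhood of the true parameter. We need them only at $\theta^*$, so Wang's $b_n$ and $\kappa_n$ are admissible here.

Since $V$ and its Schur complement $H$ are positive definite, so is $J$, and the lower right block of $J^{-1}$ is $H^{-1}$. In particular $X$ has full column rank and $\ell$ is strictly concave. Thus the MLE is unique whenever it exists, and any zero of $\nabla\ell$ is the MLE.

\subsection{Consistency}

Let
\[
L=J^{-1}X^\top U
\]
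be the matrix that sends an array to its weighted least squares coefficient, so that $LX=I$. Write $Ly=(L_\eta y,L_\gamma y)$. With $u_{i\cdot}=\sum_{j\ne i}u_{ij}$ and $u_{\cdot j}=\sum_{i\ne j}u_{ij}$, define the row and column means of an array by
\[
\bar y_{i\cdot}=\frac1{u_{i\cdot}}\sum_{j:\,j\ne i}u_{ij}y_{ij},\qquad
\bar y_{\cdot j}=\frac1{u_{\cdot j}}\sum_{i:\,i\ne j}u_{ij}y_{ij}.
\]
Let $m(y)$ be the largest absolute value of these $2n$ means. Then $m$ is a seminorm and $m(y)\le\|y\|_\infty$. The following deterministic lemma is the basis of the proof.

\begin{lemma}\label{lem:ls}
For every array $y$,
\begin{align}
\|L_\gamma y\|_\infty&\le\tfrac12\sqrt{\kappa_n}\,\|y\|_\infty,\label{eq:ls1}\\
\max\{\|L_\eta y\|_\infty,\|XLy\|_\infty\}&\le2b_n\,m(y)+3b_nz\,\|L_\gamma y\|_\infty.\label{eq:ls2}
\end{align}
\end{lemma}

If $y$ is a covariate column of $X$, then $L_\gamma y$ is a coordinate vector and $\|y\|_\infty\le z$. So \eqref{eq:ls1} also gives
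\begin{equation}\label{eq:kappa}
z\sqrt{\kappa_n}\ge2 .
\end{equation}
Our main result is a finite-sample bound.

\begin{theorem}\label{thm:main}
Let $\tau_n=\{\log n/(n-1)\}^{1/2}$ and suppose that
\begin{equation}\label{eq:cond}
32\,z\sqrt{\kappa_n}\,b_n^3\,\tau_n\le1 .
\end{equation}
With probability at least $1-(4n+2p)/n^2$, the MLE exists, is unique, and satisfies
\[
\|\widehat\eta-\eta^*\|_\infty\le4b_n^2\sqrt{\frac{\log n}{n-1}},
\qquad
\|\widehat\gamma-\gamma^*\|_\infty\le16\sqrt{\kappa_n}\,b_n^4\,\frac{\log n}{n-1}.
\]
\end{theorem}

Condition \eqref{eq:cond} holds for large $n$ if $\kappa_nb_n^6=o(n/\log n)$. By \eqref{eq:kappa} and the boundedness of $z$, the sequence $\kappa_n$ is bounded away from zero. Hence $\sqrt{\kappa_n}\,b_n^4=O(\kappa_nb_n^9)$, and each of $\kappa_nb_n^6$, $\kappa_nb_n^9$ and $b_n^6$ is $O(\kappa_n^2b_n^{18})$. Theorem~\ref{thm:main} therefore contains Wang's theorem in full.

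\begin{corollary}[Theorem 1 of \citealp{Wang2021}]
Suppose that $\kappa_n^2b_n^{18}=o(n/\log n)$. Then the MLE exists with probability $1-O(1/n)$, is unique when it exists, and
\[
\|\widehat\gamma-\gamma^*\|_\infty=O_p\Big(\frac{\kappa_nb_n^9\log n}{n}\Big)=o_p(1),
\qquad
\|\widehat\eta-\eta^*\|_\infty=O_p\Big(b_n^3\sqrt{\frac{\log n}{n}}\Big)=o_p(1).
\]
\end{corollary}

\subsection{Asymptotic normality of $\widehat\eta$}

A second application of \eqref{eq:ls2} identifies the leading term of $\widehat\eta-\eta^*$. For fixed $k$, let $S_k$ be the $k\times k$ matrix with entries $1_{\{i=j\}}/u_{i\cdot}+1/u_{\cdot n}$.

\begin{theorem}\label{thm:clt}
If $\sqrt{\kappa_n}\,b_n^5=o(n^{1/2}/\log n)$, then for every fixed $k$,
\[
S_k^{-1/2}(\widehat\alpha_1-\alpha_1^*,\dots,\widehat\alpha_k-\alpha_k^*)^\top\ \xrightarrow{\ d\ }\ N(0,I_k).
\]
\end{theorem}

This is the conclusion of \citet[Theorem 3]{Wang2021}, which assumes the stronger condition $\kappa_nb_n^{12}=o(n^{1/2}/\log n)$.

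\section{Discussion}\label{sec:discussion}

The proof shows why the two rates differ. Suppose that $b_n$ and $\kappa_n$ are bounded. The noise contributes $O_p((\log n/n)^{1/2})$ to the error of $\widehat\eta$, but only $O_p((\log n)^{1/2}/n)$ to that of $\widehat\gamma$. The nonlinearity contributes at most the square of the first rate to each. No cancellation in the remainder is needed to obtain the rate $\log n/n$.

We have not tried to optimize the powers of $b_n$, and we do not claim that \eqref{eq:cond} is necessary. The limit distribution of $\widehat\gamma$, which \citet[Theorem 4]{Wang2021} states without proof, depends on the mean of the quadratic remainder and is not treated here.

\section{Appendix: Proofs for theorems}

We write $b$, $\kappa$ and $\tau$ for $b_n$, $\kappa_n$ and $\tau_n$. The proof of Theorem~\ref{thm:main} uses two standard results.

\emph{Brouwer's theorem.} A continuous map from a nonempty compact convex subset of $\R^d$ to itself has a fixed point.

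\emph{Hoeffding's inequality} \citep{Hoeffding1963}. For independent $a_{ij}\in[0,1]$, a fixed nonzero array $c$ and $t>0$,
\[
P\Big(\Big|\sum_{i\ne j}c_{ij}(a_{ij}-Ea_{ij})\Big|>t\Big)\le2\exp\Big(-2t^2\Big/\sum_{i\ne j}c_{ij}^2\Big).
\]

\subsection{Proof of Lemma \ref{lem:ls}}

We first show that an additive array is controlled by its row and column means.

\begin{lemma}[Maximum principle]\label{lem:max}
If $h_{ij}=\alpha_i+\beta_j$ for $i\ne j$ and $\beta_n=0$, then all of $|\alpha_i|$, $|\beta_j|$ and $|h_{ij}|$ are at most $2b\,m(h)$.
\end{lemma}

\begin{proof}
Put $\delta=m(h)$. Let $\alpha_s$ be the largest and $\alpha_t$ the smallest of the $\alpha_i$, and set $A=\alpha_s+\delta$ and $B=\alpha_t-\delta$. The column mean $\bar h_{\cdot j}$ is $\beta_j$ plus a weighted average of the $\alpha_i$, so $-\beta_j\in[B,A]$. Thus $[B,A]$ contains every $\alpha_i$, every $-\beta_j$, and $0=-\beta_n$. It suffices to show that $A-B\le2b\delta$.

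The numbers $A+\beta_j=\delta+h_{sj}$ are nonnegative and $bu_{sj}\ge1$, so
\[
\sum_{j\ne s}(A+\beta_j)\le b\sum_{j\ne s}u_{sj}(\delta+h_{sj})\le2b\delta\,u_{s\cdot}\le\frac{(n-1)b\delta}{2}.
\]
The same argument for the nonnegative numbers $-B-\beta_j=\delta-h_{tj}$ gives $\sum_{j\ne t}(-B-\beta_j)\le(n-1)b\delta/2$. Add the two bounds and keep only the terms with $j\notin\{s,t\}$. This gives $(n-2)(A-B)\le(n-1)b\delta$, and $n\ge3$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ls}]
Let $w$ be the $k$th row of $L_\gamma$. Since $LU^{-1}L^\top=J^{-1}$,
\begin{equation}\label{eq:row}
\sum_{i\ne j}\frac{w_{ij}^2}{u_{ij}}=(H^{-1})_{kk}\le\frac{\kappa}{n^2}.
\end{equation}
Also $\sum_{i\ne j}u_{ij}y_{ij}^2\le n^2\|y\|_\infty^2/4$. The Cauchy--Schwarz inequality now gives \eqref{eq:ls1}.

Next write $Ly=(\eta,\gamma)$ and $XLy=h+g$, where $h_{ij}=\alpha_i+\beta_j$ and $g_{ij}=Z_{ij}^\top\gamma$. Then $\|g\|_\infty\le z\|\gamma\|_\infty$. By the normal equations $X^\top U(y-XLy)=0$, the residual $y-h-g$ has zero weighted sum in every row and in the first $n-1$ columns. The same holds in the last column, because row sums and column sums have the same total. Hence
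\[
m(h)=m(y-g)\le m(y)+z\|\gamma\|_\infty .
\]
By Lemma~\ref{lem:max}, both $\|\eta\|_\infty$ and $\|h+g\|_\infty$ are at most $2b\,m(y)+(2b+1)z\|\gamma\|_\infty$, which implies \eqref{eq:ls2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\rho=4b^2\tau$. Condition \eqref{eq:cond} says that $8bz\sqrt\kappa\,\rho\le1$, so $\rho\le1/2$ by \eqref{eq:kappa}.

\medskip\noindent
\emph{Step 1: the noise.} Let $\eps=U^{-1}\{a-\mu(\pi^*)\}$. For a fixed array $w$, apply Hoeffding's inequality with $c_{ij}=w_{ij}/u_{ij}$ and use $1/u_{ij}\le b$. With probability at least $1-2/n^2$,
\begin{equation}\label{eq:hoeffding}
|w^\top\eps|^2\le b\log n\sum_{i\ne j}\frac{w_{ij}^2}{u_{ij}} .
\end{equation}
When $w^\top\eps$ is a row or column mean, the sum equals $1/u_{i\cdot}$ or $1/u_{\cdot j}$, and so is at most $b/(n-1)$. When $w$ is a row of $L_\gamma$, it is bounded in \eqref{eq:row}. A union bound over these $2n+p$ arrays shows that, with probability at least $1-(4n+2p)/n^2$,
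\begin{equation}\label{eq:event}
m(\eps)\le b\tau,\qquad
\|L_\gamma\eps\|_\infty\le\frac{\sqrt{\kappa b\log n}}{n}\le\tfrac12\sqrt\kappa\,\rho^2 .
\end{equation}
The rest of the proof takes place on this event.

\medskip\noindent
\emph{Step 2: the remainder.} For an array $x$, let
\[
r(x)=U^{-1}\{\mu(\pi^*+x)-\mu(\pi^*)\}-x .
\]
Since $\mu''=(1-2\mu)\mu'$, we have $|\mu''|\le\mu'$, so $\log\mu'$ is $1$-Lipschitz. Hence $|\mu''(\pi^*_{ij}+t)|\le e^{|t|}u_{ij}\le2u_{ij}$ for $|t|\le1/2$. By Taylor's theorem,
\begin{equation}\label{eq:remainder}
\|r(x)\|_\infty\le\rho^2\qquad\text{whenever }\|x\|_\infty\le\rho .
\end{equation}

\medskip\noindent
\emph{Step 3: the fixed point.} The set $K=\{\Delta\in\R^{2n-1+p}:\|X\Delta\|_\infty\le\rho\}$ is nonempty and convex, and it is compact because $X$ has full column rank. Consider the continuous map
\[
T(\Delta)=L\{\eps-r(X\Delta)\}=\Delta+J^{-1}\nabla\ell(\theta^*+\Delta),
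\]
where the second equality uses $LX=I$. Let $\Delta\in K$ and $y=\eps-r(X\Delta)$, so that $T(\Delta)=Ly$. By \eqref{eq:event}, \eqref{eq:remainder} and \eqref{eq:ls1},
\begin{equation}\label{eq:gamma}
m(y)\le b\tau+\rho^2,\qquad \|L_\gamma y\|_\infty\le\sqrt\kappa\,\rho^2 .
\end{equation}
Substituting in \eqref{eq:ls2} and using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:eta}
\max\{\|L_\eta y\|_\infty,\|XLy\|_\infty\}
\le2b^2\tau+2b\rho^2+3bz\sqrt\kappa\,\rho^2
\le\frac\rho2+4bz\sqrt\kappa\,\rho^2\le\rho .
\end{equation}
Thus $T$ maps $K$ into $K$, and Brouwer's theorem gives a fixed point $\Delta$. There $\nabla\ell(\theta^*+\Delta)=0$, so $\theta^*+\Delta$ is the unique MLE. Since $\widehat\theta-\theta^*=\Delta=Ly$, inequalities \eqref{eq:eta} and \eqref{eq:gamma} give
\[
\|\widehat\eta-\eta^*\|_\infty\le\rho,\qquad\|\widehat\gamma-\gamma^*\|_\infty\le\sqrt\kappa\,\rho^2 .
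\]
These are the stated bounds. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

The hypothesis implies \eqref{eq:cond} for large $n$, and we keep the notation above. Define $\theta^\circ=(\eta^\circ,0)$ by
\[
\alpha_i^\circ=\bar\eps_{i\cdot}+\bar\eps_{\cdot n},\qquad
\beta_j^\circ=\bar\eps_{\cdot j}-\bar\eps_{\cdot n},
\]
so that $(X\theta^\circ)_{ij}=\bar\eps_{i\cdot}+\bar\eps_{\cdot j}$. The $i$th row mean of $\eps-X\theta^\circ$ is $-\sum_{j\ne i}(u_{ij}/u_{i\cdot})\bar\eps_{\cdot j}$. This is a linear form $w^\top\eps$ for which the sum in \eqref{eq:hoeffding} equals
\[
\sum_{j:\,j\ne i}\frac{u_{ij}^2}{u_{i\cdot}^2\,u_{\cdot j}}\le\frac{b}{4(n-1)u_{i\cdot}}\le\frac{b^2}{4(n-1)^2}.
\]
The same bound holds for columns. So with probability at least $1-4/n$,
\[
m(\eps-X\theta^\circ)\le\frac{b^{3/2}\sqrt{\log n}}{2(n-1)}\le\rho^2 .
\]
Suppose that this event and \eqref{eq:event} both occur. By the fixed-point equation, $\widehat\theta-\theta^*-\theta^\circ=Ly'$ with $y'=\eps-X\theta^\circ-r(X\Delta)$. Here $m(y')\le2\rho^2$ and $L_\gamma y'=\widehat\gamma-\gamma^*$. Hence \eqref{eq:ls2} and \eqref{eq:kappa} give
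\begin{equation}\label{eq:expansion}
\|\widehat\eta-\eta^*-\eta^\circ\|_\infty\le4b\rho^2+3bz\sqrt\kappa\,\rho^2\le80z\sqrt\kappa\,b^5\tau^2=o(n^{-1/2}).
\end{equation}

Now let $\xi=(u_{1\cdot}^{1/2}\bar\eps_{1\cdot},\dots,u_{k\cdot}^{1/2}\bar\eps_{k\cdot},u_{\cdot n}^{1/2}\bar\eps_{\cdot n})^\top$. Its coordinates are the standardized out-degrees of nodes $1,\dots,k$ and the standardized in-degree of node $n$. Each degree is a sum of independent Bernoulli variables with total variance at least $(n-1)/b\to\infty$. Deleting the $k$ terms indexed by $(1,n),\dots,(k,n)$ from the last coordinate changes it by at most $ku_{\cdot n}^{-1/2}\to0$ and makes the coordinates independent. By Lindeberg's central limit theorem, $\xi\to N(0,I_{k+1})$ in distribution.

Finally, $(\alpha_1^\circ,\dots,\alpha_k^\circ)^\top=M\xi$ for a deterministic matrix $M$ with $MM^\top=S_k$. The matrices $S_k^{-1/2}M$ have orthonormal rows, and such matrices form a compact set. Passing to convergent subsequences shows that $S_k^{-1/2}M\xi\to N(0,I_k)$ in distribution. All eigenvalues of $S_k$ are at least $\min_i1/u_{i\cdot}\ge4/n$, so the error in \eqref{eq:expansion} is $o(1)$ after multiplication by $S_k^{-1/2}$. \qed

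\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{AS1958}
Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. \emph{Ann. Math. Statist.} 29, 813--828.

\bibitem[Bach(2010)]{Bach2010}
Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.} 4, 384--414.

\bibitem[Chatterjee et~al.(2011)]{CDS2011}
Chatterjee, S., Diaconis, P. and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Ann. Appl. Probab.} 21, 1400--1435.

\bibitem[Dong et~al.(2024)]{DHJX2024}
Dong, P., Han, R., Jiang, B. and Xu, Y. (2024). Statistical ranking with dynamic covariates. arXiv:2406.16507.

\bibitem[Fern\'andez-Val and Weidner(2016)]{FW2016}
Fern\'andez-Val, I. and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{J. Econometrics} 192, 291--312.

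\bibitem[Graham(2017)]{Graham2017}
Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85, 1033--1063.

\bibitem[Haberman(1977)]{Haberman1977}
Haberman, S. J. (1977). Maximum likelihood estimates in exponential response models. \emph{Ann. Statist.} 5, 815--841.

\bibitem[Hillar and Wibisono(2013)]{HW2013}
Hillar, C. and Wibisono, A. (2013). Maximum entropy distributions on graphs. arXiv:1301.3321.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Holland and Leinhardt(1981)]{HL1981}
Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. \emph{J. Amer. Statist. Assoc.} 76, 33--50.

\bibitem[Kuchibhotla(2018)]{Kuchibhotla2018}
Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

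\bibitem[Li and Xu(2026)]{LX2026}
Li, Y. and Xu, H. (2026). Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326.

\bibitem[Ravikumar et~al.(2011)]{RWRY2011}
Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 935--980.

\bibitem[Seneta(1981)]{Seneta1981}
Seneta, E. (1981). \emph{Non-negative Matrices and Markov Chains}, 2nd ed. Springer, New York.

\bibitem[Vojnovi\'c and Wang(2026)]{VW2026}
Vojnovi\'c, M. and Wang, Y. (2026). On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.

\bibitem[Wang(2021)]{Wang2021}
Wang, Q. (2021). A sparse $p_0$ model with covariates for directed networks. arXiv:2106.03285.

\bibitem[Wang et~al.(2022)]{WZY2022}
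Wang, Q., Zhang, Y. and Yan, T. (2022). Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.

\bibitem[Wu et~al.(2026)]{WWY2026}
Wu, Z., Wang, Q. and Yan, T. (2026). Inference in covariate-adjusted bipartite network models. arXiv:2603.29485.

\bibitem[Yan et~al.(2019)]{YJFL2019}
Yan, T., Jiang, B., Fienberg, S. E. and Leng, C. (2019). Statistical inference in a directed network model with covariates. \emph{J. Amer. Statist. Assoc.} 114, 857--868.

\bibitem[Yan et~al.(2016)]{YLZ2016}
Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. \emph{Ann. Statist.} 44, 31--57.

\bibitem[Z.~Yan et~al.(2026)]{YLZ2026}
Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.

\end{thebibliography}
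\end{document}
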